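# Minimal working models for proximal causal inference with categorical proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal estimators of the average treatment effect often handle many covariates by placing a parametric working model on an outcome or a treatment confounding bridge function. We ask whether a different or smaller part of the observed data law could be modeled instead. Suppose that the unmeasured confounder and both proxies have $d\ge2$ levels, the outcome is finitely valued, the covariates are uniform on $[0,1]^p$, and the conditional law of the data ranges over a fixed ball and has Hölder smoothness $0\le s<p/4$ in the covariates. We allow a working model with free intercepts for any $k$ analytic features of this conditional law. We prove that (i) when $k\le 3d-2$, the minimax rate is $n^{-4s/(4s+p)}$, exactly as with no working model, unless the features determine an entire bridge function in each treatment arm; (ii) at least $2d$ features are therefore needed to improve the rate, and up to local reparametrization only four choices of $2d$ features can do so; (iii) the threshold $3d-2$ is sharp. In the same setting, no estimator improves the rate simultaneously under three variation independent working models of any size. An analogous threshold is obtained for the effect on the treated.

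**Keywords:** Bridge function, Curse of dimensionality, Double robustness, Minimax lower bound, Proximal causal inference, Working model

## 1 Introduction

Proximal causal inference corrects for an unmeasured confounder by means of two proxies. Miao et al. (2018) identified the average treatment effect (ATE) through an outcome confounding bridge function $h$. Cui et al. (2024) gave a second route through a treatment confounding bridge function $q$; see also Deaner (2018). Cui et al. further constructed an estimator that is consistent and asymptotically normal when a parametric model for either bridge is correct. They note that such models can be hard to formulate, and they raise the problem of minimax estimation when smoothness is low relative to dimension.

Some modeling is unavoidable when the covariates are many (Robins and Ritov, 1997). Under exchangeability it is enough to model one function of the covariates, the propensity score. When the proxies have $d$ levels, a bridge consists of $2d$ functions of the covariates, $d$ in each treatment arm. One might hope to model fewer functions, or more interpretable ones. Alternatives do exist. Shi et al. (2020) showed that it suffices to model the joint law of the treatment and its proxy together with the contrasts of $h$. This involves $4d-3$ functions and determines neither bridge.

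Existing theory does not say which choices can work. Robins and Rotnitzky (2001) and Ying (2024) study when a doubly robust estimating function exists for a given parametrization, and Rotnitzky et al. (2021) characterize functionals with a mixed bias property. Graham and Rotnitzky (2026) establish limits on proximal inference that arise from ill-posedness, which is absent in our setting. To our knowledge, no lower bound for proximal inference ranges over the choice of what to model as well as over all estimators.

In this paper we prove such a bound for proxies with the same number $d\ge2$ of levels as the confounder, and for working models with free intercepts. Consider any $k\le3d-2$ analytic features of the conditional law of the data given the covariates. Unless they determine a whole bridge in each arm, a correct parametric model for them does not improve the low-smoothness minimax rate at all. Thus the working models of Cui et al. are as small as possible, and the only freedom at that size is to use different bridges in the two arms. With $3d-1$ features the conclusion fails, and we give two examples. One adapts the model of Shi et al. The other improves the rate under a little smoothness but permits no uniformly consistent estimator without it.

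The rate without a working model is the familiar one for smooth integral functionals, and we claim no novelty for it. Our statistical arguments adapt those of Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008, 2009). The main step is geometric. Its closest antecedents are the theorems of Dieudonné (1948) and Atkinson and Lloyd (1980) on large linear spaces of singular matrices. They do not cover our problem, because working models may be curved and the two treatment arms are coupled.

Section 2 sets up the problem, and Section 3 states the lower bound. Section 4 gives the two examples. Section 5 draws the consequences for doubly robust estimation, and Section 6 discusses limitations. The Appendix contains all proofs and the results for the effect on the treated.

## 2 Working models for the average treatment effect

### 2.1 Background

Let $A\in\{0,1\}$ be the treatment. Let the outcome $Y$ take values in a finite set of at least two real numbers, with potential outcomes $Y(0)$ and $Y(1)$. The unmeasured confounder $U$, the treatment proxy $Z$ and the outcome proxy $W$ take values in $\{1,\dots,d\}$, where $d\ge2$. Write $O=(Y,A,Z,W)$, and let $P_x$ be the law of $O$ given covariates $X=x$. We observe $n$ independent copies of $(X,O)$.

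For a law $P$ of $O$, define $d\times d$ matrices and $d$-vectors by
$$M_a(z,w)=P(Z=z,A=a,W=w),\qquad b_a(z)=E_P[Y\,I(Z=z,A=a)],\qquad \nu(w)=P(W=w).$$

**Assumption 1** *(Consistency and proxies).* $Y=Y(A)$, and $(Z,A)\perp (W,Y(a))\mid U,X$ for $a=0,1$.

**Assumption 2** *(Positivity and completeness).* Given any $X=x$, every value of $(U,O)$ has positive probability, $M_0$ and $M_1$ are invertible, and $A$ and $W$ are dependent.

The last clause removes only a nowhere dense set of laws. Let $\mathcal P$ be the set of laws $P_x$ compatible with these assumptions. It is open in the probability simplex (Appendix A), so every law used below is generated by a valid proximal model.

For $P\in\mathcal P$, the bridge functions in arm $a$ are the unique vectors $h_a,q_a\in\mathbb R^d$ solving
$$M_ah_a=b_a,\qquad M_a^Tq_a=\nu. \tag{1}$$
Put $\psi_a(P)=\nu^Th_a=q_a^Tb_a$ and $\psi=\psi_1-\psi_0$. By Miao et al. (2018) and Theorems 2.1 and 2.2 of Cui et al. (2024), $E[Y(a)]=E[\psi_a(P_X)]$. The ATE is therefore $\Psi=E[\psi(P_X)]$.

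### 2.2 Features and working models

Fix an open Euclidean ball $B$ in the simplex whose closure $\bar B$ lies in $\mathcal P$. Fix also constants $s\ge0$ and $L>0$.

**Assumption 3** *(Design and smoothness).* $X$ is uniform on $[0,1]^p$ and $P_x\in B$ for all $x$. If $s>0$, put $\ell=\lceil s\rceil-1$. The derivatives of $x\mapsto P_x$ of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$. If $s=0$, only measurability is required.

Let $\mathcal M_{np}$ be the model defined by Assumption 3. The analyst chooses $k$ features $\eta(P)\in\mathbb R^k$ and models their dependence on the covariates.

**Assumption 4** *(Features).* The map $\eta$ is real analytic near $\bar B$, and its derivative $\nabla\eta$ has rank $k$ on $\bar B$.

Derivatives are taken along the simplex. The rank condition says that no feature is redundant. Conditional means, odds ratios and entries of the bridges are all analytic.

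The simplest model for these features has only intercepts:
$$\mathcal M_\eta=\{(P_x)\in\mathcal M_{np}:\ \eta(P_x)\text{ does not depend on }x\}.$$
A *working model for $\eta$* is any $\mathcal M$ with $\mathcal M_\eta\subseteq\mathcal M\subseteq\mathcal M_{np}$. This covers every regression model $\eta(P_x)=\eta(x;\theta)$ with a free intercept for each feature, whatever its link functions and regressors. Its minimax risk is
$$R_n(\mathcal M)=\inf_{\widehat\Psi}\ \sup_{\mathcal M}\ E|\widehat\Psi-\Psi|.$$

We say that $\eta$ *determines* $h_a$ if $\nabla h_a(P)$ vanishes on $\ker\nabla\eta(P)$ for every $P\in B$. Equivalently, $h_a$ is a function of $\eta$ near each point of $B$. The same definition applies to $q_a$.

**Remark 1.** Free intercepts express the purpose of a working model: it restricts dependence on $X$, and imposes nothing when $X$ is irrelevant. Some such condition is necessary, since otherwise one could declare the single feature $\psi(P_x)$ to be known. Restrictions that bind even without covariates, such as the absence of an $A$–$W$ interaction in $h$, are outside our scope.

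## 3 Minimax theory

Write $r_n=n^{-4s/(4s+p)}$. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold and $0\le s<p/4$.*

*(1) If $k\le3d-2$ and, for some arm $a$, $\eta$ determines neither $h_a$ nor $q_a$, then every working model $\mathcal M$ for $\eta$ satisfies, for all large $n$,*
$$c\,r_n\le R_n(\mathcal M)\le R_n(\mathcal M_{np})\le C\,r_n.$$

*(2) If $\eta$ determines a bridge in each arm, then $k\ge2d$. When $k=2d$, $\eta$ is locally a reparametrization of*
$$(h_0,h_1),\qquad(q_0,q_1),\qquad(h_0,q_1)\qquad\text{or}\qquad(q_0,h_1).$$

*(3) If $\eta$ determines a bridge in each arm, and $B$ is replaced by a sufficiently small ball about any of its points, then $R_n(\mathcal M_\eta)=O(n^{-1/2})$, even for $s=0$.*

By part (2), part (1) applies to every choice of fewer than $2d$ features. For $s=0$ it says that no uniformly consistent estimator exists. Part (3) concerns the intercept-only model. Inference under richer parametric models for the bridges is developed by Cui et al. (2024).

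The proof has a statistical part and a geometric part. Let a dot denote differentiation at $P$ in a direction $v$. The second-order term in the Taylor expansion of $\psi$ is
$$H_P(v)=\dot q_1^TM_1\dot h_1-\dot q_0^TM_0\dot h_0. \tag{2}$$
Call $\eta$ *null* if $H_P(v)=0$ for all $P\in B$ and all $v\in\ker\nabla\eta(P)$.

**Theorem 3.2.** *Suppose that Assumptions 1–4 hold and $0\le s<p/4$. The number $k$ is arbitrary.*

*(1) $R_n(\mathcal M_{np})\le Cr_n$.*

*(2) If $\eta$ is not null, then $R_n(\mathcal M_\eta)\ge cr_n$ for large $n$. For $s=0$, this bound also holds whenever there are $P_+,P_-\in B$ with $\eta(P_+)=\eta(P_-)$ and*
$$\psi\{(P_++P_-)/2\}\ne\{\psi(P_+)+\psi(P_-)\}/2.$$

*(3) If $\eta$ is null and $0<s\le1$, then $R_n(\mathcal M_\eta)\le C\{n^{-4s/(2s+p)}+n^{-1/2}\}=o(r_n)$.*

For $0<s\le1$, nullity is thus exactly the condition under which $\mathcal M_\eta$ improves the rate. The next theorem identifies the small null maps.

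**Theorem 3.3.** *If $\eta$ satisfies Assumption 4, is null, and has $k\le3d-2$, then it determines a bridge in each arm.*

**Remark 2.** Theorem 3.3 cannot be proved at a single law. The form (2) vanishes on a continuum of subspaces of codimension $2d$. Along most of them both bridges move, and the contributions of the two arms may cancel. The proof uses the fact that $M_0$ and $M_1$ can vary while all four bridges stay fixed. This excludes all but one family of subspaces, and that family is not tangent to any submanifold.

**Remark 3.** The link with matrix theory is that
$$\begin{pmatrix}M_a&b_a\\ \nu^T&\psi_a\end{pmatrix}$$
is singular, with right null vector $(h_a,-1)$ and left null vector $(q_a,-1)$. A linear space of singular real matrices of order $d+1$ has dimension at most $d(d+1)$ (Dieudonné, 1948). If its dimension exceeds $d^2+1$, its members share a right or a left null vector (Atkinson and Lloyd, 1980). These results correspond to a single arm and to features with affine level sets. They motivate Theorem 3.3 but are not used in its proof.

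## 4 Working models without a bridge function

One additional feature is enough for Theorem 3.1(1) to fail. Consider
$$\eta^\dagger=\Big(h_0,\ \ \{h_1(w)-h_1(1)\}_{w\ge2},\ \ \{P(Z=z,A=1)\}_{z}\Big),$$
$$\eta^\ddagger=\Big(h_1-h_0,\ \ (q_0,q_1)/q_1(z_0)\Big).$$
For $\eta^\ddagger$, take $z_0$ and $B$ such that $q_1(z_0)\ne0$ on $\bar B$, and omit the coordinate that equals one.

**Theorem 4.1.** *Under Assumptions 1–3, both maps satisfy Assumption 4 with $k=3d-1$.*

*(1) The map $\eta^\dagger$ determines neither $h_1$ nor $q_1$, yet $R_n(\mathcal M_{\eta^\dagger})=O(n^{-1/2})$ for every $s\ge0$.*

*(2) The map $\eta^\ddagger$ determines none of the four bridges. If $0<s\le1$ and $s<p/4$, then*
$$R_n(\mathcal M_{\eta^\ddagger})=O(n^{-4s/(2s+p)}+n^{-1/2})=o(r_n).$$
*If $s=0$, no estimator is uniformly consistent over $\mathcal M_{\eta^\ddagger}$.*

The first example uses the device of Shi et al. (2020) in one arm and the outcome bridge in the other. By Theorem 3.1, no smaller set of features can dispense with the bridges in an arm and still improve the rate.

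The second example models the treatment contrast of $h$, and models $q$ up to an unrestricted multiplicative function of the covariates. It shows that at the threshold a working model can lessen the curse of dimensionality without removing it.

## 5 Connection with doubly robust estimation

Call feature maps $\eta^1,\dots,\eta^J$ *variation independent* if their concatenation satisfies Assumption 4.

**Corollary 5.1.** *Suppose that Assumptions 1–3 hold, $0\le s<p/4$, and each of $\eta^1,\dots,\eta^J$ satisfies Assumption 4. Suppose that some estimator has maximal risk $o(r_n)$ over the union of working models for these maps.*

*(1) Every map with at most $3d-2$ features determines a bridge in each arm.*

*(2) If the maps are variation independent, then $J\le2$, whatever their sizes.*

*(3) If $J=2$, the maps are variation independent, and each has at most $3d-2$ features, then in each arm one map determines $h_a$ and the other determines $q_a$.*

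In this sense the union model of Cui et al. (2024) is the only minimal doubly robust scheme, apart from exchanging the roles of the bridges within an arm. Part (2) is consistent with the triple robustness of Shi et al. (2020), whose three models share components.

The comparison with exchangeability is instructive. Formally that is the case $d=1$, where $q_a=1/P(A=a)$ and one feature determines both treatment bridges. For $d\ge2$, the vectors $q_0$ and $q_1$ are variation independent. A binary unmeasured confounder therefore raises the number of functions that must be modeled from one to four.

Several natural substitutes for the propensity score have fewer than $2d$ features. Under the conditions of Theorem 3.1, a correct working model for any one of the following leaves the rate unchanged:

- the propensity score $f(A\mid W,X)$ that appears in the equation for $q$;
- the joint propensity score $f(A,Z\mid X)$;
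- the contrast $h(W,1,X)-h(W,0,X)$;
- the conditional effect $E[Y(1)-Y(0)\mid X]$.

## 6 Discussion

For categorical proxies, we have shown that the difficulty of specifying bridge functions cannot be avoided by finding a smaller set of nuisance functions. Within the class of working models considered here, dispensing with the bridges in even one arm costs at least $d-1$ additional features.

The lower bounds hold with a known covariate distribution, in arbitrarily small balls, and with the matrices $M_a$ bounded away from singularity. They persist in any larger model. The upper bounds that involve smoothness use the known covariate distribution.

We have not classified working models with $3d-1$ or more features, and we do not know the exact rate in Theorem 4.1(2). The classification also does not cover continuous proxies, or proxies with more levels than the confounder.

# Appendix

## A Preliminaries

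**The set $\mathcal P$ is open.** Under Assumptions 1 and 2,
$$P(y,a,z,w)=\sum_uF_a(z,u)\,G_a(u;w,y),\qquad \sum_yG_a(u;w,y)=\Gamma(u,w),$$
where $F$ is a positive law of $(Z,A,U)$, the $G_a$ are positive kernels, and the stochastic matrix $\Gamma$ does not depend on $a$. Conversely, any such factorization yields Assumption 1: given $U$, draw $(W,Y(0),Y(1))$ independently of $(Z,A)$, with margins $G_0$ and $G_1$.

Since $M_a=F_a\Gamma$, both factors are invertible. For $P'$ near $P$, keep $\Gamma$ and set
$$F'_a=M'_a\Gamma^{-1},\qquad G'_a(\cdot;w,y)=(F'_a)^{-1}P'(y,a,\cdot,w).$$
These are positive by continuity, have the required margins, and factorize $P'$. The remaining conditions of Assumption 2 are open.

**Derivatives.** Differentiating (1) gives
$$\dot h_a=M_a^{-1}(\dot b_a-\dot M_ah_a),\qquad \dot q_a=M_a^{-T}(\dot\nu-\dot M_a^Tq_a). \tag{3}$$
With primes denoting values at $P'$, equation (1) also gives the double robustness identity
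$$\psi_a(P')=\{\nu'^Th_a+q_a^T(b'_a-M'_ah_a)\}+(q'_a-q_a)^TM'_a(h'_a-h_a).$$
The term in braces is linear in $P'$, which proves (2).

**A dimension count.** Let $S$ be the number of values of $O$, and extend the linear maps $M_a,b_a,\nu$ to all arrays $P'\in\mathbb R^S$. Since $Y$ takes at least two values, $P'\mapsto(M'_0,M'_1,b'_0,b'_1)$ is onto. For a pair $T=(T_0,T_1)$ of $d\times d$ matrices, put
$$\langle T,P'\rangle=\operatorname{tr}(T_1^TM'_1)-\operatorname{tr}(T_0^TM'_0).$$

Fix $P\in\mathcal P$, and let $\mathbf 1$ be the vector of ones. Neither $q_a$ is a multiple of $\mathbf 1$, since by (1) that would make $A$ and $W$ independent. Hence the $d\times2$ matrices
$$E_0=[\,\mathbf 1,\ q_0-\mathbf 1\,],\qquad E_1=[\,q_1-\mathbf 1,\ \mathbf 1\,]$$
have rank two. Because $\nu'=(M'_0+M'_1)^T\mathbf 1$, the two equations $M_a'^Tq_a=\nu'$ are together equivalent to $E_0^TM'_0=E_1^TM'_1$. This in turn says that $\langle T,P'\rangle=0$ for all $T$ in the $2d$-dimensional space
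$$\mathcal K=\{(E_0D,E_1D):D\in\mathbb R^{2\times d}\}.$$

**Lemma A.1.** *Let $\mathcal T$ be a linear space of pairs with $\langle T,P\rangle=0$ for all $T\in\mathcal T$. The arrays $P'$ of any given total mass that satisfy*
$$b'_a=M'_ah_a\quad(a=0,1),\qquad \langle T,P'\rangle=0\quad(T\in\mathcal T)$$
*form an affine space of dimension $S-1-2d-\dim\mathcal T$.*

*Proof.* By surjectivity, these are $2d+\dim\mathcal T$ independent homogeneous equations. The mass constraint is independent of them, because $P$ solves them and has mass one. ∎

Take $\mathcal T=\mathcal K$ and mass zero. By (3), the solution space is the kernel of the derivative of
$$\beta=(h_0,h_1,q_0,q_1).$$
Thus $\nabla\beta$ has rank $4d$ throughout $\mathcal P$.

## B Proof of Theorem 3.2

### B.1 Part (1)

For $s=0$ the claim holds because $\psi$ is bounded on $B$. Let $s>0$, and split the sample in half.

For $m$ a power of $2^p$, let $\Pi_m$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on the $m$ dyadic cubes. Write $x\sim_mx'$ when $x$ and $x'$ lie in the same cube. The kernel of $\Pi_m$ satisfies $|K_m(x,x')|\le Cm\,I(x\sim_mx')$. On any Hölder ball of order $s$, $\|f-\Pi_mf\|_\infty\le Cm^{-s/p}$.

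*A pilot estimator.* On the first half, estimate $P_x(o)$ by the average of $K_{m_0}(x,X_i)I(O_i=o)$, with $m_0\asymp n^{p/(2s+p)}$. The summands have size and variance $O(m_0)$, so the fourth moment of the error is at most $C\{m_0^{-4s/p}+(m_0/n)^2\}$.

From a countable $L^4$-dense subset of $\mathcal M_{np}$, choose $\widehat P$ whose distance to this estimate is within $1/n$ of the infimum. By the triangle inequality,
$$E\|\widehat P-P\|_4^4\le Cn^{-4s/(2s+p)}. \tag{4}$$

Condition on the first half, and expand $\psi(P_x)$ to third order about $\widehat P_x$. By (4), the integrated remainder has expected size $O(r_n)$. Since $\sum_oP_x(o)=1$, the Taylor polynomial can be written as a homogeneous cubic in $P_x$ whose coefficients are smooth functions of $\widehat P_x$.

It remains to estimate finitely many integrals $\int f_1f_2f_3$. Here $f_i(x)=E[g_i(X,O)\mid X=x]$, the $g_i$ are known and uniformly bounded, and the $f_i$ lie in a fixed Hölder ball of order $s$.

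*A variance bound.* Let $m'\le m''\le m'''\le\infty$, where $m''<\infty$ and $\Pi_\infty$ is the identity. The integral $\int(\Pi_{m'}f_1)(\Pi_{m''}f_2)(\Pi_{m'''}f_3)$ is the mean of the third-order U-statistic with kernel
$$\prod_{i=1}^3g_i(x_i,o_i)\int K_{m'}(x,x_1)K_{m''}(x,x_2)K_{m'''}(x,x_3)\,dx.$$
When $m'''=\infty$, the last integral is read as $K_{m'}(x_3,x_1)K_{m''}(x_3,x_2)$.

The partitions are nested, so the kernel is bounded by $Cm'm''I(x_1\sim_{m'}x_3)I(x_2\sim_{m''}x_3)$. The conditional expectations of this bound given one, two and three arguments have second moments $O(1)$, $O(m'')$ and $O(m'm'')$. By Hoeffding's decomposition, the variance of the U-statistic is at most
$$C\left(\frac1n+\frac{m''}{n^2}+\frac{m'm''}{n^3}\right). \tag{5}$$

*The cubic terms.* Choose $m_1\le m_2\le m_3$ with
$$m_1\asymp n,\qquad m_3\asymp n^{2p/(4s+p)},\qquad m_2\asymp(m_1m_3)^{1/2}.$$
Put $f_i^{(t)}=\Pi_{m_t}f_i$ and $e_i^{(t)}=f_i-f_i^{(t)}$. With $\{j,l\}=\{1,2,3\}\setminus\{i\}$, define
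$$\mathcal E=e_1^{(2)}e_2^{(2)}e_3^{(2)}+\sum_{i=1}^3\Big\{\big(f_i^{(2)}-f_i^{(1)}\big)e_j^{(2)}e_l^{(2)}+f_i^{(1)}e_j^{(3)}e_l^{(3)}\Big\}.$$
Since $m_1m_2^2\asymp n^2m_3\ge cm_3^2$, we have
$$\|\mathcal E\|_\infty\le C\{(m_1m_2^2)^{-s/p}+m_3^{-2s/p}\}\le Cr_n.$$

On expanding $f_1f_2f_3-\mathcal E$, all products with two or three unprojected factors cancel. In each remaining product, the two coarsest resolutions are $(m_2,m_2)$, $(m_1,m_2)$ or $(m_1,m_3)$. By (5), its integral has an unbiased estimator with variance $O(m_3/n^2)=O(r_n^2)$. ∎

### B.2 Part (2)

Choose $P\in B$ and $v\in\ker\nabla\eta(P)$ with $H_P(v)\ne0$. Let $\gamma$ be a smooth curve in the level set of $\eta$ with $\gamma(0)=P$ and $\gamma'(0)=v$. For a small constant $\varepsilon>0$, put
$$N=\lceil n^{2/(4s+p)}\rceil,\qquad m=N^p,\qquad\delta=\varepsilon N^{-s}.$$

*The alternatives.* Because the level set may be curved, we need a prior under which the mean of $P_x$ is exactly constant in $x$. Let $\varphi$ be smooth, equal to one on $[0,1]^p$, and supported in $(-1,2)^p$. With independent $\xi_j$ uniform on $[0,2\pi]$, define
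$$\Theta(x)=\sum_{j\in\mathbb Z^p}\xi_j\varphi(Nx-j),\qquad P_x^\xi=\gamma\{\delta\cos\Theta(x)\}.$$
The derivatives of $P^\xi_x-P$ of order $i\ge0$ are bounded by $C_i\delta N^i$. By interpolation, its Hölder norm of order $s$ is at most $C\varepsilon$. Hence $P^\xi\in\mathcal M_\eta$ for small $\varepsilon$.

On the cube $Q_j=N^{-1}(j+[0,1]^p)$, the coefficient of $\xi_j$ is one. Thus $\Theta(x)$ is uniform modulo $2\pi$ for every $x$, and $\bar P=E_\xi P_x^\xi$ does not depend on $x$. By convexity $\bar P\in B$. The constant family $P_x\equiv\bar P$ belongs to $\mathcal M_\eta$, because the intercepts are free.

On $Q_j$, the field depends only on the $\xi_i$ with $|i-j|_\infty\le1$. Its restrictions to cubes whose indices are congruent modulo $3$ are therefore mutually independent.

*Separation.* We have $P_x^\xi-\bar P=\delta\cos\Theta(x)\,v+O(\delta^2)$, and this difference has mean zero. Taylor expansion about $\bar P$ gives
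$$\Delta:=E_\xi\Psi(P^\xi)-\psi(\bar P)=\tfrac12\delta^2H_P(v)+O(\delta^3).$$
Thus $|\Delta|\ge cr_n$ for small fixed $\varepsilon$. By local dependence, $\operatorname{Var}_\xi\Psi(P^\xi)\le C\delta^2/m$. This is $o(\Delta^2)$, since $m\delta^2\to\infty$. For large $n$, it follows that $|\Psi(P^\xi)-\psi(\bar P)|\ge|\Delta|/2$ with prior probability at least $7/8$.

*Indistinguishability.* Let $\chi^2$ be the chi-squared divergence of the mixture law of the sample from its law under $\bar P$. For an independent copy $\xi'$ of $\xi$, put
$$V_j=\int_{Q_j}\sum_o\frac{\{P^\xi_x(o)-\bar P(o)\}\{P^{\xi'}_x(o)-\bar P(o)\}}{\bar P(o)}\,dx.$$
Then $EV_j=0$, $|V_j|\le C\delta^2/m$ and $1+\sum_jV_j\ge0$. Apply Hölder's inequality across the $3^p$ congruence classes and Hoeffding's lemma within each class, as in Janson (2004). This gives
$$1+\chi^2=E\Big(1+\sum_jV_j\Big)^n\le E\exp\Big(n\sum_jV_j\Big)\le\exp(Cn^2\delta^4/m)\le\exp(C\varepsilon^4).$$
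For small $\varepsilon$, the total variation distance is at most $1/2$.

For any estimator, consider the event $|\widehat\Psi-\psi(\bar P)|\ge|\Delta|/4$. If it has probability at least $1/8$ under $\bar P$, the risk there is at least $|\Delta|/32$. Otherwise its complement has mixture probability at least $3/8$. In that case $|\widehat\Psi-\Psi(P^\xi)|\ge|\Delta|/4$ with joint probability at least $1/4$. Either way, $R_n(\mathcal M_\eta)\ge|\Delta|/32$.

For the last assertion, take $N=n^3$ and assign $P_+$ or $P_-$ to the cubes by independent fair coins. Then $\bar P=(P_++P_-)/2$ and $\Delta$ is a nonzero constant. The prior variance of $\Psi$ is $O(1/m)$, and $1+\chi^2\le\exp(Cn^2/m)\to1$. The same argument applies. ∎

### B.3 Part (3)

Now $\ell=0$, so $\Pi_m$ averages over cubes. Fix a cube $Q$ and a point $x_0\in Q$. Let $P_Q$ be the average of $P_x$ over $Q$, and put $\delta=m^{-s/p}$.

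For $x\in Q$ we have $|P_x-P_{x_0}|\le C\delta$ and $\eta(P_x)=\eta(P_{x_0})$. Therefore $|\nabla\eta(P_{x_0})(P_x-P_{x_0})|\le C\delta^2$. By averaging, such a bound also holds for $P_x-P_Q$. By Assumption 4 and compactness, $P_x-P_Q$ lies within $C\delta^2$ of $\ker\nabla\eta(P_{x_0})$.

Nullity and the smoothness of $H$ now give $|H_{P_Q}(P_x-P_Q)|\le C\delta^3$. Expand $\psi(P_x)$ about $P_Q$ and integrate. The linear term vanishes, so
$$\Big|\Psi-\int\psi(\Pi_mP)\Big|\le Cm^{-3s/p}.$$

Next expand $\psi(\Pi_mP)$ to third order about $\Pi_m\widehat P$. Averaging contracts the $L^4$ norm, so the remainder is controlled by (4). The coefficients are constant on cubes, so (5) applies with all three resolutions equal to $m$. For $m\ge n$, the risk is at most
$$C\{m^{-3s/p}+mn^{-3/2}+n^{-4s/(2s+p)}\}.$$
If $s\ge p/6$, take $m\asymp n$; every term is $O(n^{-1/2})$. If $s<p/6$, take $m\asymp n^{3p/(6s+2p)}$. The first two terms are then of order $n^{-9s/(6s+2p)}$, which is smaller than the third. ∎

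## C Proof of Theorem 3.3

### C.1 An algebraic lemma

Fix $P\in\mathcal P$. For $v=(\dot h_0,\dot h_1,\dot q_0,\dot q_1)\in\mathbb R^{4d}$, put
$$\Phi(v)=(\dot q_0\dot h_0^T,\ \dot q_1\dot h_1^T).$$
The right side of (2) is $\langle\Phi(v),P\rangle$, a nondegenerate quadratic form on $\mathbb R^{4d}$.

Let $\Lambda$ be a subspace on which this form vanishes. Write
$$e=\dim\Lambda,\qquad\rho=\dim\{\mathcal K+\operatorname{span}\Phi(\Lambda)\}-2d.$$
Call arm $a$ *mixed* if neither $\dot h_a$ nor $\dot q_a$ vanishes identically on $\Lambda$.

**Lemma C.1.** *If some arm is mixed, then either $e-\rho\le d+1$ or, for some $\lambda\ne0$,*
$$\Lambda=\{v:\ \dot h_0=\lambda\dot h_1,\ \ \dot q_0=E_0c,\ \ \dot q_1=\lambda E_1c\ \text{ for some }c\in\mathbb R^2\}. \tag{6}$$

*Proof.* We repeatedly use the following elementary fact about nonzero vectors $x$ and $y$:
$$xy'^T+x'y^T=0\quad\Longrightarrow\quad(x',y')\in\mathbb R\,(x,-y). \tag{7}$$

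For $v\in\Lambda$, consider the linear map on $\Lambda$ that sends $v'$ to $\Phi(v+v')-\Phi(v)-\Phi(v')$ modulo $\mathcal K$. Its rank is at most $\rho$. Its kernel $\mathcal N(v)$ therefore satisfies
$$e-\rho\le\dim\mathcal N(v). \tag{8}$$
A vector $v'=(h'_0,h'_1,q'_0,q'_1)\in\Lambda$ belongs to $\mathcal N(v)$ exactly when, for a necessarily unique $D\in\mathbb R^{2\times d}$,
$$\dot q_ah_a'^T+q'_a\dot h_a^T=E_aD,\qquad a=0,1. \tag{9}$$

**Case 1: exactly one arm is mixed.** In the other arm, the left side of (9) vanishes, so $D=0$. The components of $v'$ in that arm range over at most $d$ dimensions. Choose $v$ with both components nonzero in the mixed arm. By (7), that arm contributes at most one further dimension. Thus $\dim\mathcal N(v)\le d+1$.

From now on both arms are mixed. The set $\Lambda^\circ$ of vectors whose four components are all nonzero is then dense in $\Lambda$. For $v\in\Lambda^\circ$, define
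$$J_a=\{c\in\mathbb R^2:E_ac\in\mathbb R\,\dot q_a\},$$
a space of dimension at most one.

**Case 2: $J_0\cap J_1=\{0\}$ for some $v\in\Lambda^\circ$.** By (9), $Dy\in J_a$ whenever $y\perp\dot h_a$. If some $J_a$ is zero, then $D$ vanishes on a fixed hyperplane. Otherwise choose nonzero $l_a\perp J_a$. These form a basis of $\mathbb R^2$, and $l_a^TD\in\mathbb R\,\dot h_a^T$ for both $a$.

In either event, $D$ ranges over at most two dimensions. By (7), the solutions with $D=0$ span at most two dimensions. Hence $e-\rho\le4$, which suffices when $d\ge3$.

When $d=2$, we have $e\le4$, because a nondegenerate form on $\mathbb R^8$ vanishes on $\Lambda$. Moreover, $\Phi(v)\notin\mathcal K$. Indeed, suppose that $\dot q_a\dot h_a^T=E_aD$ for both $a$. Any $y$ orthogonal to neither $\dot h_0$ nor $\dot h_1$ would then give $0\ne Dy\in J_0\cap J_1$. Thus $\rho\ge1$ and $e-\rho\le3$.

**Case 3: $J_0\cap J_1\ne\{0\}$ for every $v\in\Lambda^\circ$.** By density, there are nonzero linear maps $c_0,c_1:\Lambda\to\mathbb R^2$ such that $\dot q_a=E_ac_a$ and $\det(c_0,c_1)=0$ throughout $\Lambda$. Equation (9) reduces to
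$$c_0h_0'^T+c'_0\dot h_0^T=c_1h_1'^T+c'_1\dot h_1^T, \tag{10}$$
where primes denote values at $v'$.

If $c_0$ has rank two, unique factorization in the polynomial identity $\det(c_0,c_1)=0$ gives $c_1=\lambda c_0$ for a constant $\lambda\ne0$. If $c_0$ has rank one, the identity gives $c_a=t_ac$ for a fixed vector $c\ne0$ and nonzero linear forms $t_0,t_1$. This leaves two possibilities.

*(a) $c_1=\lambda c_0$ with $\lambda\ne0$.* Put $g=\dot h_0-\lambda\dot h_1$. Then (10) reads $c_0g'^T+c'_0g^T=0$. If $g$ is not identically zero, choose $v$ with $c_0\ne0$ and $g\ne0$. By (7), $(c'_0,g')$ lies on a line. Together with $h'_1$ it determines $v'$, so $\dim\mathcal N(v)\le d+1$.

If $g$ is identically zero, then $\Lambda$ is contained in the right side of (6), which has dimension $d+2$. Either (6) holds or $e\le d+1$.

*(b) $c_a=t_ac$ with $t_0,t_1$ linearly independent.* Let $\omega=M_0^TE_0c=M_1^TE_1c$, which is nonzero. The vanishing of the quadratic form says that
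$$t_1\,\omega^T\dot h_1=t_0\,\omega^T\dot h_0\quad\text{on }\Lambda.$$
By unique factorization, $\omega^T\dot h_1=\alpha t_0$ on $\Lambda$ for some constant $\alpha$.

Choose $v$ with $t_0\ne0$. Then (10) determines $h'_0$, and hence all of $v'$, from $(t'_0,t'_1,h'_1)\in\mathbb R^{d+2}$. This triple satisfies the nontrivial relation $\omega^Th'_1=\alpha t'_0$. Hence $\dim\mathcal N(v)\le d+1$. ∎

### C.2 The dimension of a level set

Suppose that $\eta$ is null and $k\le3d-2$, but that $\eta$ determines neither bridge in some arm $a$.

The derivative of $h_a$ vanishes on $\ker\nabla\eta$ exactly where all minors of order $k+1$ of $\nabla(\eta,h_a)$ vanish. These minors are analytic and are not all identically zero on $B$. Their common zero set is therefore closed and nowhere dense. The same holds for $q_a$. Choose a nonempty open set $\mathcal G\subset B$ that avoids both zero sets and on which $\nabla(\eta,\beta)$ has constant rank, say $k+e$.

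For $P\in\mathcal G$, let
$$\Lambda(P)=\nabla\beta(P)\{\ker\nabla\eta(P)\}.$$
This space has dimension $e$, the quadratic form vanishes on it, and arm $a$ is mixed.

Fix $P\in\mathcal G$. Let $\mathcal F\subset\mathcal G$ be a small neighborhood of $P$ in its level set of $\eta$. By the constant rank theorem, $\mathcal F$ can be chosen so that $\Sigma=\beta(\mathcal F)$ is a submanifold of dimension $e$, with tangent space $\Lambda(P')$ at $\beta(P')$ for every $P'\in\mathcal F$. The set
$$\mathcal F_0=\{P'\in\mathcal F:\beta(P')=\beta(P)\}$$
is a submanifold of dimension $S-1-k-e$.

For $P'\in\mathcal F_0$, both $\Lambda(P')$ and $\Lambda(P)$ equal the tangent space of $\Sigma$ at $\beta(P)$. Nullity at $P'$ therefore gives $\langle\Phi(v),P'\rangle=0$ for every $v\in\Lambda(P)$. Also, $P'$ has the same bridges as $P$. Thus $\mathcal F_0$ lies in the affine space of Lemma A.1 with $\mathcal T=\mathcal K+\operatorname{span}\Phi(\Lambda(P))$. Comparing dimensions,
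$$k\ge4d-(e-\rho). \tag{11}$$
Since $k\le3d-2$, we obtain $e-\rho\ge d+2$. By Lemma C.1, $\Lambda(P)$ has the form (6). This holds at every $P\in\mathcal G$.

### C.3 The exceptional spaces are not integrable

Every tangent space of $\Sigma$ now has the form (6), with $E_0$ and $E_1$ evaluated at the point in question. Let $\mathrm d$ denote the exterior derivative on $\Sigma$. There are a nowhere zero function $\lambda$ and one-forms $\theta_1,\theta_2$ such that
$$\mathrm dh_0=\lambda\,\mathrm dh_1,\qquad \mathrm dq_0=\mathbf 1\,\theta_1+(q_0-\mathbf 1)\,\theta_2,\qquad \mathrm dq_1=\lambda\{(q_1-\mathbf 1)\,\theta_1+\mathbf 1\,\theta_2\}.$$
The $d$ components of $\mathrm dh_1$, together with $\theta_1$ and $\theta_2$, are pointwise linearly independent. The first two equations determine $\lambda,\theta_1,\theta_2$ uniquely and show that they are smooth.

Differentiating the first equation gives $\mathrm d\lambda\wedge\mathrm dh_1(w)=0$ for every $w$. As $d\ge2$, this forces $\mathrm d\lambda=0$. Differentiating the other two equations then gives
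$$0=\mathbf 1\,(\mathrm d\theta_1+\theta_1\wedge\theta_2)+(q_0-\mathbf 1)\,\mathrm d\theta_2,$$
$$0=(q_1-\mathbf 1)\,\mathrm d\theta_1+\mathbf 1\,(\mathrm d\theta_2+\lambda\,\theta_2\wedge\theta_1).$$
The vectors $\mathbf 1$ and $q_a-\mathbf 1$ are linearly independent. The first line therefore yields $\mathrm d\theta_1=-\theta_1\wedge\theta_2\ne0$, while the second yields $\mathrm d\theta_1=0$. This contradiction proves the theorem. ∎

## D Proofs of Theorem 3.1 and Corollary 5.1

*Proof of Theorem 3.1.* (1) By Theorem 3.3, $\eta$ is not null. Apply parts (1) and (2) of Theorem 3.2.

(2) Since $\nabla\beta$ has rank $4d$, the derivative of each of the four pairs has rank $2d$. The kernel of one of these derivatives contains $\ker\nabla\eta$, so $k\ge2d$. If $k=2d$, the two kernels coincide, and each map is locally a function of the other.

(3) On a small enough ball, the two determined bridges are functions of $\eta$. Under $\mathcal M_\eta$ they do not depend on $x$. Let $\bar P=\int P_x\,dx\in B$, and use bars for values at $\bar P$.

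If $h_a$ is constant, averaging (1) gives $\bar M_ah_a=\bar b_a$. Hence $\psi_a(\bar P)=\bar\nu^Th_a=\int\psi_a(P_x)\,dx$. If $q_a$ is constant, the same identity follows from $\bar M_a^Tq_a=\bar\nu$ and $\psi_a=q_a^Tb_a$.

Thus $\Psi=\psi(\bar P)$. Project the empirical law of $O$ onto $\bar B$ and apply $\psi$. As $\psi$ is Lipschitz on $\bar B$, the risk is $O(n^{-1/2})$. ∎

*Proof of Corollary 5.1.* By Theorem 3.2(2), each map is null. Part (1) follows from Theorem 3.3.

Suppose that three of the maps are variation independent. At any $P\in B$, the tangent space of the simplex splits as $V_0\oplus V_1\oplus V_2\oplus V_3$, with $\ker\nabla\eta^j=\bigoplus_{i\ne j}V_i$ for $j=1,2,3$. Any two summands lie in a common kernel. By polarization, $H_P$ vanishes identically. This contradicts (2), because $\nabla\beta$ is onto, and proves part (2).

For part (3), the two kernels span the tangent space. Hence the maps cannot determine the same bridge, and part (1) finishes the proof. ∎

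## E Proof of Theorem 4.1

(1) The map $P\mapsto(M_0,M_1,h_0,h_1)$ is a submersion into the affine space on which the entries of $M_0+M_1$ sum to one. Hence $\nabla\eta^\dagger$ has rank $3d-1$.

Adding a multiple of $\mathbf 1$ to $h_1$ leaves $\eta^\dagger$ unchanged. So does moving mass between columns of $M_0$ with $M_1,h_0,h_1$ fixed, and this changes $q_1=M_1^{-T}\nu$. Neither bridge of arm 1 is therefore determined.

Under $\mathcal M_{\eta^\dagger}$, we have $h_1(P_x)=h^*+t(x)\mathbf 1$ for a fixed vector $h^*$, and $M_1(P_x)\mathbf 1$ is constant. With $\bar t=\int t(x)\,dx$, averaging (1) gives $\bar b_1=\bar M_1(h^*+\bar t\,\mathbf 1)$. Consequently,
$$\psi_1(\bar P)=\bar\nu^Th^*+\bar t=\int\psi_1(P_x)\,dx.$$
Since $h_0$ is constant as well, $\Psi=\psi(\bar P)$. The estimator of Appendix D applies.

(2) Since $\beta$ is a submersion, $\nabla\eta^\ddagger$ has rank $3d-1$. The image of its kernel under $\nabla\beta$ is
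$$\{\dot h_0=\dot h_1,\ \ (\dot q_0,\dot q_1)=t\,(q_0,q_1)\text{ for some }t\in\mathbb R\}.$$
Thus no bridge is determined. On this space, (2) equals $t(q_1^TM_1-q_0^TM_0)\dot h_0$, which is zero by (1). Hence $\eta^\ddagger$ is null, and Theorem 3.2(3) gives the stated rate.

For $s=0$, we verify the midpoint condition of Theorem 3.2(2). Fix $P\in B$, put $\pi_a=P(A=a)$, and define
$$u=M_1^T\mathbf 1-\pi_1\nu=\pi_0\nu-M_0^T\mathbf 1.$$
Choose matrices $\dot M_0,\dot M_1$ such that
$$\dot M_0^Tq_0=\dot M_1^Tq_1=\nu+u,\qquad(\dot M_0+\dot M_1)^T\mathbf 1=u. \tag{12}$$
This can be done column by column, because $(q_0,0)$, $(0,q_1)$ and $(\mathbf 1,\mathbf 1)$ are linearly independent. The perturbation has total mass $\mathbf 1^Tu=0$.

Complete it to a direction with $\dot h_0=\dot h_1=\mathbf 1$. By (3), $\dot q_a=-q_a$, so this direction is tangent to the level set of $\eta^\ddagger$. Let $\gamma$ be a curve in that level set through $P$ with this velocity.

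Along $\gamma$, the vector $\tau=h_1-h_0$ is constant. Also $M_a^Tq_a(P)=\kappa\nu$ for both $a$, where the scalar $\kappa$ has value one and derivative one at $P$. Put $P_\pm=\gamma(\pm\delta)$. For any quantity $f$, write $\bar f=(f_++f_-)/2$ and $\tilde f=(f_+-f_-)/2$, so that $\overline{fg}=\bar f\bar g+\tilde f\tilde g$.

By (1), the outcome bridge at the midpoint $\bar P$ is $\bar h_a+\bar M_a^{-1}\tilde M_a\tilde h_a$, and $\tilde h_0=\tilde h_1$. The average of $\psi(P_+)$ and $\psi(P_-)$ is $\bar\nu^T\tau$. Therefore
$$\psi(\bar P)-\tfrac12\{\psi(P_+)+\psi(P_-)\}=\bar\nu^T\zeta,\qquad \zeta=(\bar M_1^{-1}\tilde M_1-\bar M_0^{-1}\tilde M_0)\tilde h_0.$$

Now $\overline{\kappa\nu}^{\,T}\bar M_a^{-1}\tilde M_a=q_a(P)^T\tilde M_a=\widetilde{\kappa\nu}^{\,T}$ does not depend on $a$. Hence $(\bar\kappa\bar\nu+\tilde\kappa\tilde\nu)^T\zeta=0$, and
$$\bar\nu^T\zeta=-\frac{\tilde\kappa}{\bar\kappa}\,\tilde\nu^T\zeta=-\delta^4\,u^T(M_1^{-1}\dot M_1-M_0^{-1}\dot M_0)\mathbf 1+o(\delta^4).$$
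We have $u^TM_1^{-1}=(\mathbf 1-\pi_1q_1)^T$ and $u^TM_0^{-1}=(\pi_0q_0-\mathbf 1)^T$. Equation (12) then gives
$$u^T(M_1^{-1}\dot M_1-M_0^{-1}\dot M_0)=u^T-(\nu+u)^T=-\nu^T.$$
The midpoint gap is thus $\delta^4+o(\delta^4)$, which is nonzero for small $\delta>0$. ∎

## F Average treatment effect on the treated

**Theorem F.1.** *Let the estimand be $E[Y(1)-Y(0)\mid A=1]$. Suppose that Assumptions 1–4 hold and $0\le s<p/4$.*

*(1) If $k\le2d-2$ and $\eta$ determines neither $h_0$ nor $q_0$, then every working model for $\eta$ has minimax risk of order $r_n$. This applies in particular whenever $k<d$.*

*(2) There is a map with $2d-1$ features that determines neither $h_0$ nor $q_0$, and whose intercept-only model has minimax risk $O(n^{-1/2})$.*

*Proof.* The estimand equals $\{E[Y]-E[\psi_0(P_X)]\}/\Pr(A=1)$, and the denominator is bounded away from zero. Its minimax risk therefore agrees with that of $E[\psi_0(P_X)]$ up to constant factors and an additive $O(n^{-1/2})$. Appendix B uses only the smoothness of $\psi$. It thus applies to $\psi_0$, whose second-order term is $\dot q_0^TM_0\dot h_0$.

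Suppose that $\eta$ is null for this form and determines neither bridge of arm 0. Repeat Appendix C.2 with $\beta=(h_0,q_0)$, $\Phi(v)=\dot q_0\dot h_0^T$ and $\rho=\dim\operatorname{span}\Phi(\Lambda)$. Points of $\mathcal F_0$ satisfy $\rho$ independent homogeneous equations in $M'_0$, as well as $b'_0=M'_0h_0$ and $M_0'^Tq_0=\nu'$.

These $2d+\rho$ equations are independent, because the last two groups can be solved for $b'_0$ and $M_1'^T\mathbf 1$. In place of (11) we obtain $k\ge2d-(e-\rho)$. Equations (7) and (8), with $\mathcal K$ replaced by zero, give $e-\rho\le1$. Hence $k\ge2d-1$, and part (1) follows.

For part (2), take the $d-1$ contrasts of $h_0$ and the $d$ probabilities $P(Z=z,A=0)$. The argument of Appendix E(1) applies with the arms exchanged. ∎
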